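\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ix}{\mathcal{I}_x}
\newcommand{\A}{\mathcal{A}}
\newenvironment{pf}[1]{\par\noindent{\bf Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\def\bib{\par\noindent\hangindent=0.5cm\hangafter=1}

\begin{document}

\title{\bf Heteroscedastic semiparametric transformation models: a simple proof of the residual expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model $\Lambda_{\vt_0}(Y)=m(X)+\sigma(X)\eps$, with a parametric transformation, nonparametric $m$ and $\sigma$, and an error independent of the covariate. Neumeyer, Noh and Van Keilegom based their tests of this model on a uniform expansion of the joint empirical distribution function of covariates and residuals. We give an elementary and self-contained proof of that expansion under the same bandwidth and moment conditions. The local polynomial fit is compared with fits that omit one of $n^{1/3}$ blocks of errors, and Bernstein's inequality is applied within each block. No Donsker class, chaining argument or derivative of an estimated curve is needed.
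\end{abstract}

\noindent{\bf Key words:} Bernstein's inequality, empirical distribution function, local polynomial estimator, residuals, sample splitting, transformation model

\medskip
\noindent{\bf AMS classification:} 62G08, 62G20, 62G30

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from a pair $(X,Y)$ with values in $\R^d\times\R$. Suppose that some member of a family $\{\Lambda_\vt\mid\vt\in\Theta\subset\R^k\}$ of strictly increasing transformations leads to a location-scale model, that is,
\begin{equation}\label{model}
\Lambda_{\vt_0}(Y)=m(X)+\sigma(X)\eps,\qquad \eps\mbox{ independent of }X,\quad E[\eps]=0,\quad E[\eps^2]=1.
\end{equation}
The errors are not observed. To estimate their law, or to test their independence of the covariates, one has to know how the empirical distribution changes when errors are replaced by residuals.

Without a transformation this question was answered by Akritas and Van Keilegom (2001) for $d=1$ and by Neumeyer and Van Keilegom (2010) for general $d$. See also M\"uller, Schick and Wefelmeyer (2009) for the location model and Einmahl and Van Keilegom (2008) for tests of independence. For constant $\sigma$, Linton, Sperlich and Van Keilegom (2008) estimated $\vt_0$, and Heuchenne, Samb and Van Keilegom (2015) studied the residuals. Model (\ref{model}) was treated by Neumeyer, Noh and Van Keilegom (2016), henceforth NNV. Their main result, Theorem 3.1 in the arXiv version to which our numbering refers, expands the joint empirical distribution function of covariates and residuals.

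The difficulty is that the estimated curves appear inside indicator functions and depend on the observations at which these are evaluated. NNV follow the established route. They embed the indicators in a Donsker class indexed by $\vt$ and two H\"older balls, for which they refer to entropy arguments of Neumeyer and Van Keilegom (2010) and Heuchenne {\it et al.}\ (2015). They then show that the estimators of $m$ and $\sigma$ are consistent in a H\"older norm of order larger than $d$, and invoke asymptotic equicontinuity. Finally they expand three integrals, using further results of Neumeyer and Van Keilegom (2009, 2010) and Birke and Neumeyer (2013).

The aim of this paper is to prove the theorem without any of these results. We divide the sample into $n^{1/3}$ blocks. A block is so small that its errors, apart from a few large ones, can be dropped from the fit at a cost of $o_P(n^{-1/2})$. After that the indicators within the block are conditionally independent. The blocks are so few that the resulting bounds can be added by the triangle inequality. Apart from the law of large numbers, the only results we quote are Bernstein's inequality and the multiparameter form of Doob's $L_2$ inequality.

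Conditioning on the complement of a block is the idea behind sample splitting and cross-fitting; see Schick (1986) and Chernozhukov {\it et al.}\ (2018). Here the splitting takes place only in the proof. The closest earlier argument we know is that of Chen, Syrgkanis and Austern (2022), who replace Donsker conditions by leave-one-out stability of a full-sample estimator. They treat finitely many moment functions by a variance calculation, whereas we need uniformity over a family of indicators. We also borrow the rounding of a $\sqrt n$-consistent estimator from Le Cam (1960), and the combination of a grid, monotonicity and Bernstein's inequality from Bahadur (1966).

Section 2 defines the estimators, and Section 3 states and discusses the theorem. Appendix A lists the conditions, Appendix B contains the proof, and Appendix C supplies three auxiliary estimates.

\section{Estimation of the model}

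Put $T_\vt=(\Lambda_\vt,\Lambda_\vt^2)^\top$ and
$$\mu_\vt(x)=E[T_\vt(Y)\mid X=x]=\big(m_\vt(x),\,m_\vt^2(x)+\sigma_\vt^2(x)\big)^\top,\qquad
r(z,\nu)=\frac{z-\nu_1}{(\nu_2-\nu_1^2)^{1/2}}.$$
The standardized error at $\vt$ is $\eps(\vt)=r(\Lambda_\vt(Y),\mu_\vt(X))$, and $F_{\eps(\vt)|X}$ is its conditional distribution function. We write $\mu=\mu_{\vt_0}$, and $F$ and $f$ for the distribution function and density of $\eps=\eps(\vt_0)$. A dot denotes differentiation in $\vt$.

\subsection{Estimation of the transformation parameter}

As in Theorem 3.1 of NNV, $\hat\vt$ may be any estimator with
\begin{equation}\label{lin}
\hat\vt-\vt_0=\frac1n\sum_{i=1}^n g_{\vt_0}(X_i,Y_i)+o_P(n^{-1/2}),
\end{equation}
where $g_{\vt_0}(X,Y)$ is centered and square integrable. Their Theorem 2.1, which concerns one particular choice of $\hat\vt$, is neither used nor reconsidered here.

\subsection{Estimation of the curves and the errors}

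Let $K(u)=\kappa(u_1)\cdots\kappa(u_d)$ be a product kernel and $H=\mathrm{diag}(h_1,\dots,h_d)$ a bandwidth matrix. Put $N=nh_1\cdots h_d$ and $u_{ij}=H^{-1}(X_j-X_i)$. Let $\pi(u)$ be the vector of monomials of degree at most $p$, with first entry $1$, and let $e_1=(1,0,\dots,0)^\top$. The local polynomial estimator of order $p$ at $X_i$ has weights
$$w_{ij}=\frac1N\,e_1^\top M_i^{-1}\pi(u_{ij})K(u_{ij}),\qquad
M_i=\frac1N\sum_{j=1}^n\pi(u_{ij})\pi(u_{ij})^\top K(u_{ij}).$$
The fitted moments and the residuals of NNV are
$$\hat\mu_i=\sum_{j=1}^n w_{ij}T_{\hat\vt}(Y_j),\qquad \hat\eps_i=r(\Lambda_{\hat\vt}(Y_i),\hat\mu_i).$$
A weight or residual that these formulas leave undefined is set to zero.

\section{The joint distribution of covariates and residuals}

\subsection{The asymptotic expansion}

With vectors ordered componentwise, let
$\hat F_{X,\hat\eps}(x,y)=n^{-1}\sum_{i=1}^n I\{X_i\le x,\ \hat\eps_i\le y\}$.

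\begin{theorem}[Neumeyer, Noh and Van Keilegom]\label{main}
In model (\ref{model}), under the conditions of Appendix A,
\begin{align*}
\hat F_{X,\hat\eps}(x,y)=\frac1n\sum_{i=1}^n\Big(&I\{X_i\le x\}\Big(I\{\eps_i\le y\}+f(y)\big(\eps_i+\frac y2(\eps_i^2-1)\big)\Big)\\
&+E\Big[\nabla_\vt F_{\eps(\vt)|X}(y|X)\big|_{\vt=\vt_0}I\{X\le x\}\Big]^\top g_{\vt_0}(X_i,Y_i)\Big)+o_P(n^{-1/2})
\end{align*}
uniformly in $x\in R_X$, the support of $X$, and $y\in\R$.
\end{theorem}

The proof is in Appendix B. From this expansion NNV derive the Gaussian limits of the residual empirical process and of the independence process used in their tests (their Corollaries 3.2 and 3.3).

\subsection{Remarks on the proof}

The following count, given only for orientation, explains the choice of blocks. With $L$ blocks, dropping one changes a fitted value by about $(NL)^{-1/2}$. This is $o(n^{-1/2})$ if $L\gg n/N$. The indicators of a residual and of its error differ with probability about $N^{-1/2}$, so the $L$ centered block sums add up to about $L(nN^{-1/2}/L)^{1/2}$. This is $o(n^{1/2})$ if $L\ll N^{1/2}$. The two requirements are compatible when $N\gg n^{2/3}$, which is what the bandwidth condition of NNV provides, and then $L=n^{1/3}$ meets both.

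Two further devices keep the calculations short. Any $o_P(n^{1/2})$ observations may be ignored, so Taylor expansions are only needed for the others. Also, we expand $F(\hat\eps_i)$ instead of $\hat\eps_i$, so large values of $|y|$ need no separate probabilistic argument.

\appendix

\section{Regularity conditions}

NNV assume their conditions (a1), (a2) and (A1)--(A8). We keep their labels and list the consequences that we use. Their (A4), the first half of their (A6), and the differentiability of the kernel and of $f_X$ are not needed. Let $V_\vt=\Lambda_\vt^{-1}$.

\begin{itemize}
\item[(a1)] $\kappa$ is a bounded symmetric density that vanishes outside $[-1,1]$.
\item[(a2)] Each $h_j/h$ has a limit in $(0,\infty)$, where $nh^{2p+2}\to0$ and $nh^{3d+\delta}\to\infty$ for some $\delta>0$.
\item[(A1)] $R_X$ is compact, and $X$ has a density $f_X$ that is continuous and positive on $R_X$.
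\item[(A2)] $m$ and $\sigma>0$ are continuous on $R_X$ and have bounded derivatives up to order $p+1$ in its interior.
\item[(A3)] $f$ is continuously differentiable, $yf(y)$ and $y^2f'(y)$ are bounded, and $E[\eps^6]<\infty$.
\item[(A5)] $\hat\vt$ satisfies (\ref{lin}).
\item[(A6)] $z\,\partial_z\big(f_{Y|X}(V_{\vt_0}(z)|x)\dot V_{\vt_0}(z)\big)$ is bounded in $(x,z)\in R_X\times\R$.
\item[(A7)] $E[\sup_\vt\|\ddot T_\vt(Y)\|]<\infty$, the supremum being over some ball around $\vt_0$.
\item[(A8)] $E\|\dot T_{\vt_0}(Y)\|^3<\infty$, and the $2\times k$ matrix $\dot\mu(x)=E[\dot T_{\vt_0}(Y)\mid X=x]$ is continuous on $R_X$.
\end{itemize}

We also spell out two conventions that are tacit in NNV.

\begin{itemize}
\item[(C1)] The derivatives of the transformation exist and are continuous: for $\vt$ near $\vt_0$, $\Lambda_\vt(y)$ and $V_\vt(z)$ are jointly $C^1$, and $\Lambda_\vt(y)$ is $C^2$ in $\vt$.
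\item[(C2)] The shape of $R_X$ permits local polynomial fitting. That is, uniformly in $x,x'\in R_X$ and large $n$, the eigenvalues of
$$M(x)=\int\pi(u)\pi(u)^\top K(u)f_X(x+Hu)\,du$$
are bounded away from zero, and the Taylor polynomial of degree $p$ of $\mu$ at $x$ differs from $\mu(x')$ by $O(\|x'-x\|^{p+1})$.
\end{itemize}

NNV rely on (C1) for their Taylor expansions and the chain rule. They rely on (C2) when they take the rescaled local polynomial weights to be uniformly bounded and the bias to be $O(h^{p+1})$. The second part of (C2) follows from (A2) if $R_X$ is convex. The first part holds for a box, because $\{u\mid x+Hu\in R_X\}$ then contains an orthant of $[-1,1]^d$. It holds for every convex body if $\kappa$ is continuous and $\kappa(0)>0$, because that set then contains a ball of fixed radius on which $K$ is bounded below.

\section{Proof of the main result}

\subsection{Notation}

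The letter $C$ denotes constants, and ``w.h.p.'' means with probability tending to one. By (a2) we can fix $\gamma\in(0,1/9)$ with $N\ge n^{2/3+3\gamma}$ for large $n$.

Let $\zeta_j$ be independent and centered, with $|\zeta_j|\le b$ and $\sum_jE[\zeta_j^2]\le v$. Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.9) states that $P(|\sum_j\zeta_j|>s)\le2\exp(-s^2/(2v+2bs/3))$. By the union bound, any $n^{O(1)}$ such sums satisfy
\begin{equation}\label{bern}
\Big|\sum_j\zeta_j\Big|\le C(\sqrt v+b)\log n\quad\mbox{simultaneously, w.h.p.}
\end{equation}
Each sum may have its own $v$ and $b$. Its hypotheses need only hold conditionally on a $\sigma$-field of its own, for which $v$ and $b$ are measurable. The set $\Ix=\{i\mid X_i\le x\}$ takes at most $(n+1)^d$ values as $x$ varies. Hence (\ref{bern}) covers all $x$ at once when we condition on the covariates.

For an array $(Z_{ni})_{i\le n}$ we write $Z_{ni}=o_*(c_n)$ if
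$$\#\{i\mid\|Z_{ni}\|>\eta c_n\}=o_P(n^{1/2})\quad\mbox{for every }\eta>0.$$
This symbol obeys the usual rules for sums and products, including multiplication by $O_P$ terms that do not depend on $i$. By Markov's inequality, identically distributed $Z_i$ with $E\|Z_1\|^s<\infty$ are $o_*(n^{1/(2s)})$, since $P(\|Z_1\|>z)=o(z^{-s})$.

Let $U_i=F(\eps_i)$, which is uniform on $(0,1)$. With $m$ and $\sigma$ evaluated at $X_j$, put
$$\xi_j=T_{\vt_0}(Y_j)-\mu(X_j)=\big(\sigma\eps_j,\ 2m\sigma\eps_j+\sigma^2(\eps_j^2-1)\big)^\top,\qquad a_i=\sum_jw_{ij}\xi_j.$$
With $m$ and $\sigma$ evaluated at $x$, put
\begin{gather*}
\phi(x,y)=-f(y)\nabla_\nu r(m+\sigma y,\mu(x))=f(y)\Big(\frac1\sigma-\frac{ym}{\sigma^2},\ \frac y{2\sigma^2}\Big)^\top,\\
q(x,z)=\frac1\sigma f\Big(\frac{z-m}\sigma\Big)\dot\Lambda_{\vt_0}(V_{\vt_0}(z)),\qquad
D(x,y)=\dot\mu(x)^\top\phi(x,y)-q(x,m+\sigma y).
\end{gather*}
We set $\phi$ and $D$ to zero at $y=\pm\infty$, and define
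$$\bar D(x)=\sup_y\|D(x,y)\|,\qquad \omega(x,s)=\sup_{|F(y)-F(y')|\le s}\|D(x,y)-D(x,y')\|,$$
where $y,y'$ range over $[-\infty,\infty]$. By Proposition \ref{coef}, $D$ is the gradient that appears in the theorem.

Fix a partition of $\{1,\dots,n\}$ into $L=\lceil n^{1/3}\rceil$ blocks $B_1,\dots,B_L$ of at most $\lceil n^{2/3}\rceil$ elements, and let $J=\{j\mid|\eps_j|>n^{1/12}\}$. Let $\A_l$ be the $\sigma$-field generated by all covariates, the set $J$, and the errors $\eps_j$ with $j\notin B_l\setminus J$. For $i\in B_l$ the vector
$$\tilde a_i=\sum_{j\notin B_l\setminus J}w_{ij}\xi_j$$
is $\A_l$-measurable. Finally, let $\hat t=\hat\vt-\vt_0$, let $\tilde t$ be a point of $n^{-1}\mathbb Z^k$ nearest to $\hat t$, and put
$$\Delta_i(y,t)=\phi(X_i,y)^\top\tilde a_i+D(X_i,y)^\top t.$$

\subsection{Proof of Theorem \ref{main}}

The first lemma takes the place of the Donsker property.

\begin{lemma}\label{block}
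Consider $n^{O(1)}$ pairs $(u,v)$, where $u\in[0,1]$ is a constant and $v$ is a random vector in $[0,1]^n$ such that $v_i$ is $\A_l$-measurable for $i\in B_l$. If $\max_{(u,v)}\sum_i|v_i-u|=O_P(n^{2/3-\gamma})$, then
$$\max_{(u,v)}\ \sup_x\Big|\sum_{i\in\Ix}\big(I\{U_i\le v_i\}-I\{U_i\le u\}-(v_i-u)\big)\Big|=o_P(n^{1/2}).$$
\end{lemma}

\begin{pf}{Lemma \ref{block}}
By (A3), $p_n=P(|\eps|>n^{1/12})=o(n^{-1/2})$, so the indices in $J$ contribute $o_P(n^{1/2})$. Given $\A_l$, the $U_i$ with $i\in B_l\setminus J$ are independent and uniform on a subinterval of $[0,1]$ of length $1-p_n$. For these $i$, the conditional mean of $I\{U_i\le v_i\}-I\{U_i\le u\}$ is within $p_n$ of $v_i-u$, and its conditional variance is at most $2|v_i-u|$ for large $n$. Apply (\ref{bern}) to each set $\Ix\cap(B_l\setminus J)$ and add over $l$. By the Cauchy--Schwarz inequality the total is w.h.p.\ at most
$$np_n+C\log n\sum_{l=1}^L\Big(\Big(\sum_{i\in B_l}|v_i-u|\Big)^{1/2}+1\Big)
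\le np_n+C\log n\,\Big(\Big(L\sum_{i=1}^n|v_i-u|\Big)^{1/2}+L\Big).$$
This is $o(n^{1/2})+O_P(n^{1/2-\gamma/2}\log n)$.
\end{pf}

The second lemma is a Taylor expansion of a single residual.

\begin{lemma}\label{taylor}
$F(\hat\eps_i)=U_i-\Delta_i(\eps_i,\tilde t)+o_*(n^{-1/2})$.
\end{lemma}

\begin{pf}{Lemma \ref{taylor}}
We have $\hat t=O_P(n^{-1/2})$. By (A7) there are identically distributed integrable $Q_j$ such that w.h.p., for all $j$,
$$\|T_{\hat\vt}(Y_j)-T_{\vt_0}(Y_j)-\dot T_{\vt_0}(Y_j)\hat t\|\le\|\hat t\|^2Q_j.$$
Since $Q_i=o_*(n^{1/2})$ and $\dot T_{\vt_0}(Y_i)=o_*(n^{1/6})$, it follows that
\begin{equation}\label{alpha}
\alpha_i:=\Lambda_{\hat\vt}(Y_i)-\Lambda_{\vt_0}(Y_i)=\dot\Lambda_{\vt_0}(Y_i)^\top\hat t+o_*(n^{-1/2})=o_*(n^{-1/3}).
\end{equation}
Now insert the same expansion into $\hat\mu_i$ and use Proposition \ref{weights}. The remainders contribute at most $C\|\hat t\|^2N^{-1}\sum_jQ_j=O_P(N^{-1})$. Uniformly in $i$, by (C2) and (A8),
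$$\sum_jw_{ij}\mu(X_j)=\mu(X_i)+O_P(h^{p+1}),\qquad \sum_jw_{ij}\dot\mu(X_j)=\dot\mu(X_i)+o_P(1).$$
Given the covariates, the matrices $\zeta_j=\dot T_{\vt_0}(Y_j)-\dot\mu(X_j)$ are independent and centered. Hence, in the Euclidean norm and w.h.p.,
$$E\Big[\sum_i\Big\|\sum_jw_{ij}\zeta_j\Big\|^2\,\Big|\,X_1,\dots,X_n\Big]\le\frac CN\sum_jE[\|\zeta_j\|^2\mid X_j]=O_P(n/N)=o_P(n^{1/2}),$$
so $\sum_jw_{ij}\zeta_j=o_*(1)$. Both $N^{-1}$ and $h^{p+1}$ are $o(n^{-1/2})$. With Proposition \ref{forms}(i) we obtain
\begin{equation}\label{beta}
\beta_i:=\hat\mu_i-\mu(X_i)=a_i+\dot\mu(X_i)\hat t+o_*(n^{-1/2})=o_*(n^{-1/3}).
\end{equation}

The function $r$ is affine in $z$ and smooth in $\nu$ near the compact set $\mu(R_X)$. So, whenever $\|\beta_i\|$ is below a fixed constant,
$$\hat\eps_i-\eps_i=\frac{\alpha_i}{\sigma(X_i)}+\nabla_\nu r(\Lambda_{\vt_0}(Y_i),\mu(X_i))^\top\beta_i+O\big(|\alpha_i|\|\beta_i\|+(1+|\eps_i|)\|\beta_i\|^2\big).$$
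The gradient is $O(1+|\eps_i|)$, and $\eps_i=o_*(n^{1/12})$. Thus the last term is $o_*(n^{-7/12})$ and $\hat\eps_i-\eps_i=o_*(n^{-1/4})$. As $f'$ is bounded,
$$F(\hat\eps_i)=U_i+f(\eps_i)\alpha_i/\sigma(X_i)-\phi(X_i,\eps_i)^\top\beta_i+o_*(n^{-1/2}).$$
Since $f$ and $\phi$ are bounded, (\ref{alpha}) and (\ref{beta}) turn this into
$$F(\hat\eps_i)=U_i-\phi(X_i,\eps_i)^\top a_i-D(X_i,\eps_i)^\top\hat t+o_*(n^{-1/2}).$$
By Propositions \ref{forms}(ii) and \ref{coef}(ii) we may replace $a_i$ by $\tilde a_i$ and $\hat t$ by $\tilde t$.
\end{pf}

To combine the lemmas, fix $\eta,A>0$ and put $\rho_i=n^{-1/2}(\eta+A\,\omega(X_i,n^{-1/3}))$. By Proposition \ref{coef}(ii), $\sum_i\rho_i=\eta n^{1/2}+o_P(n^{1/2})$. Proposition \ref{forms} gives $\max_i\|\tilde a_i\|=O_P(n^{-1/3-\gamma})$. Hence, by Proposition \ref{coef}, w.h.p.\ we have for all $i$, all $\|t\|\le An^{-1/2}$ and all $y,y'\in[-\infty,\infty]$,
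\begin{equation}\label{mod}
|\Delta_i(y,t)|\le\tfrac12n^{-1/3},\qquad
|\Delta_i(y,t)-\Delta_i(y',t)|\le\rho_i\ \mbox{ if }\ |F(y)-F(y')|\le n^{-1/3}.
\end{equation}
Choose $-\infty=y_0<y_1<\dots<y_n=\infty$ with $F(y_s)=s/n$. For $0\le s\le n$ and $t\in n^{-1}\mathbb Z^k$ with $\|t\|\le An^{-1/2}$, let
$$v_i^\pm(s,t)=\mbox{the point of $[0,1]$ nearest to }\ s/n+\Delta_i(y_s,t)\pm3\rho_i.$$
Lemma \ref{block} applies to the pairs $(s/n,v^\pm(s,t))$. Indeed, there are $O(n^{1+k/2})$ of them, they have the required measurability, and
$$\sum_i|v_i^\pm(s,t)-s/n|\le Cn\max_i\|\tilde a_i\|+An^{-1/2}\sum_i\bar D(X_i)+3\sum_i\rho_i=O_P(n^{2/3-\gamma}).$$

Now let $n$ be large, suppose that (\ref{mod}) holds and $\|\tilde t\|\le An^{-1/2}$, and drop the argument $t=\tilde t$. Let $y\in\R$ and $|F(y)-s/n|\le1/n$. For all but $o_P(n^{1/2})$ indices $i$ the remainder in Lemma \ref{taylor} is at most $\eta n^{-1/2}$ in absolute value. For these indices, which do not depend on $y$, we claim that
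\begin{equation}\label{sand}
I\{U_i\le v_i^-(s)\}\le I\{\hat\eps_i\le y\}\le I\{U_i\le v_i^+(s)\}.
\end{equation}
As $0<U_i<1$, the projection onto $[0,1]$ does not affect these indicators. If $\hat\eps_i\le y$, then
$$U_i<s/n+\Delta_i(\eps_i)+2\eta n^{-1/2}\le s/n+n^{-1/3}.$$
If moreover $U_i\ge s/n-n^{-1/3}$, then $\Delta_i(\eps_i)\le\Delta_i(y_s)+\rho_i$ by (\ref{mod}), and so $U_i\le v_i^+(s)$. If $U_i<s/n-n^{-1/3}$, the same conclusion follows from the first bound in (\ref{mod}). With the signs reversed, this argument shows that $\hat\eps_i>y$ implies $U_i>v_i^-(s)$. This proves (\ref{sand}).

The number $s/n+\Delta_i(y_s)$ can leave $[0,1]$ only if $s/n$ is within $n^{-1/3}$ of $0$ or $1$. In that case $|\Delta_i(y_s)|\le\rho_i$, by (\ref{mod}) with $y'=\pm\infty$. So this number is always within $\rho_i$ of $[0,1]$. Since also $|\Delta_i(y_s)-\Delta_i(y)|\le\rho_i$, we have for all $i$
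\begin{equation}\label{drift}
|v_i^\pm(s)-s/n-\Delta_i(y)|\le5\rho_i.
\end{equation}

For $y_s\le y\le y_{s+1}$ we have, almost surely, $I\{U_i\le s/n\}\le I\{\eps_i\le y\}\le I\{U_i\le(s+1)/n\}$. Use the upper bound in (\ref{sand}) at $s$ and the lower bound at $s+1$. Then (\ref{drift}) and Lemma \ref{block} give
$$\sup_{x,y}\Big|\sum_{i\in\Ix}\big(I\{\hat\eps_i\le y\}-I\{\eps_i\le y\}-\Delta_i(y)\big)\Big|\le5\eta n^{1/2}+o_P(n^{1/2}).$$
Since $\eta$ and $A$ are arbitrary and $\tilde t=O_P(n^{-1/2})$, we conclude that, uniformly in $x$ and $y$,
\begin{equation}\label{almost}
\hat F_{X,\hat\eps}(x,y)=\frac1n\sum_{i\in\Ix}\Big(I\{\eps_i\le y\}+\phi(X_i,y)^\top\tilde a_i+D(X_i,y)^\top\tilde t\,\Big)+o_P(n^{-1/2}).
\end{equation}

It remains to simplify the last two terms. The entries of $\phi$ are combinations of the bounded functions $f(y)$ and $yf(y)$, with coefficients continuous in $x$. By Proposition \ref{forms}(ii) and (iii) we may therefore replace $\tilde a_i$ by $\xi_i$ in (\ref{almost}). Multiplying out,
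$$\phi(X_i,y)^\top\xi_i=f(y)\big(\eps_i+\tfrac y2(\eps_i^2-1)\big).$$
Next, for fixed $y$ the law of large numbers gives $n^{-1}\sum_{i\in\Ix}D(X_i,y)\to E[D(X,y)I\{X\le x\}]$. This is uniform in $x$, because the positive and negative parts of each entry of $D$ yield monotone functions of $x$ with continuous limits. It is uniform in $y$ as well. Indeed, replacing $y$ by one of finitely many $y'$ with $|F(y)-F(y')|\le s$ costs at most $n^{-1}\sum_i\omega(X_i,s)+E[\omega(X,s)]$. This converges to $2E[\omega(X,s)]$, which tends to zero with $s$. Finally $\tilde t=\hat t+O(n^{-1})$, so the theorem follows from (\ref{lin}) and Proposition \ref{coef}(iii). \hfill$\Box$

\section{Auxiliary results}

Call $i$ and $j$ neighbors, written $i\sim j$, if $u_{ij}\in[-1,1]^d$.

\begin{proposition}\label{weights}
W.h.p., for all $i,j,l$,
$$|w_{ij}|\le CN^{-1}I\{i\sim j\},\qquad\#\{j\in B_l\mid j\sim i\}\le CNn^{-1/3},$$
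and $\sum_jw_{ij}Q(X_j)=Q(X_i)$ for all polynomials $Q$ of degree at most $p$. In particular, w.h.p.\ every index has at most $CN$ neighbors. Moreover, $\sum_{i,j}|w_{ij}-w_{ji}|=o_P(n)$.
\end{proposition}

\begin{pf}{Proposition \ref{weights}}
Condition on $X_i$ and set the term $j=i$ aside. The number of neighbors in $B_l$ is binomial with mean at most $CNn^{-1/3}$. As $Nn^{-1/3}\ge n^{1/3}$, (\ref{bern}) gives the stated bound. Applied to the entries of $M_i$, with $v,b\le C/N$, it gives $\max_i\|M_i-M(X_i)\|=o_P(1)$. By (C2), $\max_i\|M_i^{-1}\|\le C$ w.h.p., which bounds the weights. Polynomials are reproduced because $\sum_jw_{ij}\pi(u_{ij})^\top=e_1^\top$.

Let $M_0=\int\pi\pi^\top K$, a positive definite matrix, and $\chi_i=\|M_i-f_X(X_i)M_0\|$. Translation is continuous in $L_1$, so
$$E\|M(X)-f_X(X)M_0\|\le C\sup_{u\in[-1,1]^d}\int|f_X(x+Hu)-f_X(x)|\,dx\to0.$$
Hence $\sum_i\chi_i=o_P(n)$. With $K^*=e_1^\top M_0^{-1}\pi K$ we have w.h.p.
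$$Nw_{ij}=K^*(u_{ij})/f_X(X_i)+O(\chi_i).$$
The function $K^*$ is even, since the entries of $M_0$, and hence of $M_0^{-1}$, that link monomials of even and odd degree vanish. As $f_X$ is uniformly continuous on $R_X$, we get $N|w_{ij}-w_{ji}|\le C(\chi_i+\chi_j)+o(1)$ uniformly over $i\sim j$. Summing over these pairs proves the last assertion.
\end{pf}

\begin{proposition}\label{forms}
We have
\begin{itemize}
\item[(i)] $\max_i\|a_i\|=O_P(n^{-1/3-\gamma})$;
\item[(ii)] $\max_i\|a_i-\tilde a_i\|=o_P(n^{-1/2})$;
\item[(iii)] $\sup_x\|\sum_{i\in\Ix}\psi(X_i)(a_i-\xi_i)\|=o_P(n^{1/2})$ for every continuous $\psi:R_X\to\R$.
\end{itemize}
\end{proposition}

\begin{pf}{Proposition \ref{forms}}
Given the covariates, the $\xi_j$ are independent and centered, and $\|\xi_j\|\le C(1+\eps_j^2)$. For $\tau\ge1$, the vector $\xi_jI\{|\eps_j|\le\tau\}$ is thus $O(\tau^2)$, and by (A3) it has bounded variance and mean $O(\tau^{-4})$. By (\ref{bern}), any $n^{O(1)}$ vectors $b\in\R^n$ that depend only on the covariates satisfy w.h.p.
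\begin{equation}\label{form}
\Big\|\sum_jb_j\xi_jI\{|\eps_j|\le\tau\}\Big\|\le C\big(\|b\|_2+\tau^2\|b\|_\infty\big)\log n+C\tau^{-4}\|b\|_1.
\end{equation}
For $\tau=n^{1/6}$ all the indicators equal one w.h.p. We bound the norms of $b$ by Proposition \ref{weights}.

For (i), take $b_j=w_{ij}$ and $\tau=n^{1/6}$. The bound (\ref{form}) is of order
$$(N^{-1/2}+n^{1/3}N^{-1})\log n+n^{-2/3}=O(n^{-1/3-\gamma}).$$
For (ii), take $b_j=w_{ij}I\{j\in B_l\}$, where $i\in B_l$, and $\tau=n^{1/12}$. The sum in (\ref{form}) is then $a_i-\tilde a_i$, and the bound is of order
$$(n^{-1/6}N^{-1/2}+n^{1/6}N^{-1})\log n+n^{-2/3}=o(n^{-1/2}).$$

Since $\sum_iw_{ji}=1$, the sum in (iii) equals $\sum_jb_j(x)\xi_j+\sum_{j\in\Ix}c_j\xi_j$, where
$$b_j(x)=\sum_i\psi(X_i)w_{ij}\big(I\{i\in\Ix\}-I\{j\in\Ix\}\big),\qquad
c_j=\sum_i\big(\psi(X_i)w_{ij}-\psi(X_j)w_{ji}\big).$$
W.h.p.\ these coefficients are uniformly bounded. Further, $b_j(x)=0$ unless $|X_{js}-x_s|\le h_s$ for some coordinate $s$. That part of $R_X$ is covered by $O(h^{1-d})$ boxes with sides $h_1,\dots,h_d$, each containing at most $CN$ covariates. So $b(x)$ has at most $Cnh$ nonzero entries. By (\ref{form}) with $\tau=n^{1/6}$, the first sum is uniformly $O_P(((nh)^{1/2}+n^{1/3})\log n)$, which is $o_P(n^{1/2})$ by (a2).

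For the second sum, $\sum_jc_j^2\le C\sum_j|c_j|=o_P(n)$, by Proposition \ref{weights} and the uniform continuity of $\psi$. The rectangular partial sums $S_\nu$ of a finite $d$-dimensional array of independent centered variables with total $S$ satisfy $E[\max_\nu S_\nu^2]\le4^dE[S^2]$ (Wichura, 1969; this is Doob's inequality applied in each coordinate). Condition on the covariates, place $c_j\xi_j$ at the vector of coordinatewise ranks of $X_j$, and fill the rest of the array with zeros. Then
$$E\Big[\sup_x\Big\|\sum_{j\in\Ix}c_j\xi_j\Big\|^2\,\Big|\,X_1,\dots,X_n\Big]\le C\sum_jc_j^2=o_P(n),$$
which proves (iii).
\end{pf}

\begin{proposition}\label{coef}
We have
\begin{itemize}
\item[(i)] $\|\phi(x,y)-\phi(x,y')\|\le C|F(y)-F(y')|^{1/2}$ for $x\in R_X$ and $y,y'\in[-\infty,\infty]$;
\item[(ii)] $E[\bar D(X)^6]<\infty$, so that $\max_i\bar D(X_i)=o_P(n^{1/6})$, and $E[\omega(X,s)]\to0$ as $s\to0$;
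\item[(iii)] $D(x,y)=\nabla_\vt F_{\eps(\vt)|X}(y|x)|_{\vt=\vt_0}$ for almost all $x$ and all $y\in\R$.
\end{itemize}
\end{proposition}

\begin{pf}{Proposition \ref{coef}}
Let $\psi(y)$ be $f(y)$ or $yf(y)$. By (A3), $|(\psi|\psi|)'|=2|\psi\psi'|\le Cf$. Since $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a,b$, integration gives $|\psi(y)-\psi(y')|^2\le C|F(y)-F(y')|$. Thus $\psi$ has limits at $\pm\infty$, and they vanish because $\psi$ is integrable. This proves (i).

Differentiating $\Lambda_\vt(V_\vt(z))=z$ in $\vt$ shows that
\begin{equation}\label{q}
q(x,z)=-f_{Y|X}(V_{\vt_0}(z)|x)\dot V_{\vt_0}(z),
\end{equation}
so $\|\partial_zq(x,z)\|\le C/|z|$ by (A6). The function $\ell(x)=\int\|q(x,z)\|\,dz=E[\|\dot\Lambda_{\vt_0}(Y)\|\mid X=x]$ satisfies $E[\ell(X)^3]<\infty$ by (A8). If $\ell(x)<\infty$, then $\|q(x,\cdot)\|$ has lower limit zero at $\pm\infty$, and for $|z|\ge1$
$$\|q(x,z)\|^2\le2\int_{|s|\ge|z|}\|q(x,s)\|\,\|\partial_sq(x,s)\|\,ds\le C\ell(x)/|z|.$$
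On $R_X\times[-1,1]$ the continuous function $q$ is bounded. Hence $\bar D^2\le C(1+\ell)$, which gives the sixth moment. It also follows that, for almost all $x$, $D(x,\cdot)$ is continuous on $[-\infty,\infty]$. If $F(y)=F(y')$ with $y\ne y'$, then $f$ vanishes between $y$ and $y'$, so $D(x,y)=D(x,y')=0$. By compactness, $\omega(x,s)\to0$ as $s\to0$. As $\omega\le2\bar D$, dominated convergence completes (ii).

By (A7) and (A8), for almost all $x$ the map $\vt\mapsto\mu_\vt(x)$ has derivative $\dot\mu(x)$ at $\vt_0$. Apply the chain rule to
$$F_{\eps(\vt)|X}(y|x)=F_{Y|X}\big(V_\vt(m_\vt(x)+y\sigma_\vt(x))\,\big|\,x\big).$$
By (\ref{q}), the dependence through $V_\vt$ contributes $-q(x,m(x)+\sigma(x)y)$. The dependence through its argument contributes $f(y)(\dot m_{\vt_0}(x)+y\dot\sigma_{\vt_0}(x))/\sigma(x)=\dot\mu(x)^\top\phi(x,y)$. This proves (iii).
\end{pf}

\bigskip
\begin{center}{\Large\bf References}\end{center}

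\bib Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} {\bf 28}, 549--567.

\bib Bahadur, R. R. (1966). A note on quantiles in large samples. {\it Ann. Math. Statist.} {\bf 37}, 577--580.

\bib Birke, M. and Neumeyer, N. (2013). Testing monotonicity of regression functions -- an empirical process approach. {\it Scand. J. Statist.} {\bf 40}, 438--454.

\bib Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bib Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econom. J.} {\bf 21}, C1--C68.

\bib Einmahl, J. H. J. and Van Keilegom, I. (2008). Specification tests in nonparametric regression. {\it J. Econometrics} {\bf 143}, 88--102.

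\bib Heuchenne, C., Samb, R. and Van Keilegom, I. (2015). Estimating the error distribution in semiparametric transformation models. {\it Electron. J. Stat.} {\bf 9}, 2391--2419.

\bib Le Cam, L. (1960). Locally asymptotically normal families of distributions. {\it Univ. California Publ. Statist.} {\bf 3}, 37--98.

\bib Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.

\bib M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. {\it Statist. Probab. Lett.} {\bf 79}, 957--964.

\bib Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. {\it Statist. Sinica} {\bf 26}, 925--954. arXiv:1411.0393.

\bib Neumeyer, N. and Van Keilegom, I. (2009). Change-point tests for the error distribution in nonparametric regression. {\it Scand. J. Statist.} {\bf 36}, 518--541.

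\bib Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. {\it J. Multivariate Anal.} {\bf 101}, 1067--1078.

\bib Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. {\it Ann. Statist.} {\bf 14}, 1139--1151.

\bib Van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.

\bib Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. {\it Ann. Math. Statist.} {\bf 40}, 681--687.

\end{document}
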